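# Simultaneously Near-Optimal State Feedback, Estimation and Output Feedback for Linear Multi-Delay Systems without Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed-loop $H_\infty$ gains are possible when a fixed state feedback acts on an observer that corrects both the state and its history. For a stabilizable and detectable multi-delay plant, we show that static polynomial observer gains can store any stable, strictly proper, finite-dimensional filter inside the history estimate. Without sensor noise, explicit gains of degree $d+O(1)$ reproduce the effect of the filter with error $O(1/d)$. In that case, every surjective stabilizing state feedback approaches the optimal output-feedback gain with a suitable observer. If the estimated output also has full row rank, one design comes arbitrarily close to the optimal state-feedback, estimation and output-feedback gains simultaneously. Two examples with fixed feedback show what fails if the observer uses only the present output error, or if the sensor is noisy.

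## I. Introduction

The state of a time-delay system includes its recent history, which is rarely measured. A natural remedy is to apply a state feedback to an estimate. Peet [2] gave a convex method for the $H_\infty$ design of feedbacks

$$u(t)=K_0x(t)+\sum_iK_{1i}x(t-\tau_i)+\sum_i\int_{-\tau_i}^0K_{2i}(\theta)x(t+\theta)\,d\theta. \tag{1}$$

Peet and Gu [3] did the same for an observer that uses the history of the output error to correct the history of the state. Wu, Peet and Hua [1] connected the two designs. From a state-feedback gain $\gamma_1$, an estimation gain $\gamma_2$ and a coupling inequality in a scalar $r$, they obtain the closed-loop bound $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$. They report that the resulting controllers fall short of the output-feedback optimum. We ask whether the architecture is responsible. *If the feedback is fixed and the observer must be a nearly optimal estimator, which closed-loop gains remain possible?*

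Earlier work suggests that something should be lost. The central $H_\infty$ controller changes the plant model inside its observer by a worst-case disturbance term [4], [5]. General stabilizing controllers have observer-based realizations, but these either adapt the feedback to the controller or add a dynamic Youla parameter [6], [7]. The closest result we know is that of Zhang, Ukil, Sperilă and Sabău [8, Thm. 2.6], which builds on [9]. For finite-dimensional discrete-time plants, they realize every stabilizing controller using one fixed feedback that satisfies a rank condition. Their estimator, however, is an arbitrary dynamic filter. Here no states may be added, the model is unchanged, and the estimator must remain nearly optimal for its own objective.

Specifically, we consider the plant

$$\begin{aligned}
\dot x(t)&=A_0x(t)+\textstyle\sum_iA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
z(t)&=C_{10}x(t)+\textstyle\sum_iC_{1i}x(t-\tau_i)+D_1w(t)+D_{12}u(t),\\
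y(t)&=C_2x(t)+D_2w(t),
\end{aligned}\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$, $C_2\ne0$, and $0<\tau_1<\dots<\tau_K$ with $K\ge1$. The controller is

$$\begin{aligned}
\dot{\hat x}&=A_0\hat x+\textstyle\sum_iA_i\hat\phi_i(-\tau_i)+B_2u+l_0,\\
\partial_t\hat\phi_i&=\partial_\theta\hat\phi_i+l_i,\qquad \hat\phi_i(0)=\hat x,\\
b_0&=C_2\hat x-y(t),\qquad b_i(\theta)=C_2\hat\phi_i(\theta)-y(t+\theta),\\
l_0&=L_1b_0+\textstyle\sum_jL_{2j}b_j(-\tau_j)+\sum_j\int L_{3j}b_j,\\
l_i(\theta)&=L_{4i}(\theta)b_0+\textstyle\sum_jL_{5ij}(\theta)b_j(-\tau_j)+L_{6i}(\theta)b_i(\theta)\\
&\qquad+\textstyle\sum_j\int L_{7ij}(\theta,\sigma)b_j(\sigma)\,d\sigma,\\
u&=K_0\hat x+\textstyle\sum_iK_{1i}\hat\phi_i(-\tau_i)+\sum_i\int K_{2i}\hat\phi_i.
\end{aligned}\tag{3}$$

All gains are real matrices or polynomials. The multi-delay setting of [1] is $D_2=0$ and $D_{12}=0$. The closed loop displayed there omits $B_2u$ from the observer and writes $\hat x(t+\theta)$ in the control law. We use (3) because it yields the error equations analysed in that paper.

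Let $\gamma^*$ and $\gamma_2^*$ be the optimal output-feedback and estimation gains over linear time-invariant (LTI) designs. For a stabilizable and detectable plant we prove the following.

- If $D_2=0$ or $D_{12}=0$, every stabilizing feedback that maps onto $\mathbb R^m$ approaches $\gamma^*$ with suitable observer gains (Theorem 6).
- If $D_2=0$ and the estimated output has full row rank, the state-feedback, estimation and output-feedback optima can be approached simultaneously (Theorem 7).
- If $D_2=0$, then under a joint rank condition and a nondegeneracy condition, the estimation and closed-loop gains available with a fixed feedback are dense in $[\gamma_2^*,\infty)\times[\gamma^*,\infty)$ (Theorem 7).

The reason is that the observer can both read and write the function $b_1$. Finitely many of its moments can therefore serve as controller states. The equivalence between dynamic compensation and static compensation of an augmented plant is classical; see [10], which also develops invariant-subspace constructions in infinite dimensions. Our task is to take the extra states from a delay channel that is already in use, while preserving stability and the function of that channel.

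### A. Notation

We write $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$ and $\Delta(s)=sI-A_0-\sum_iA_ie^{-s\tau_i}$. The set of real rational, stable, strictly proper matrices is $\mathcal R$. A prime on a function of $\theta$ denotes its derivative. Integrals without limits run over the relevant interval $[-\tau_i,0]$. The letter $M$ denotes constants that may change from line to line but are independent of $d$, $s$ and the signals. Spaces are complexified in frequency-domain arguments.

## II. Previous Work on Observers and Controllers for Multi-Delay Systems

### A. The state space

Let $Z=\mathbb R^n\times\prod_iL_2^n[-\tau_i,0]$ and

$$X=\{(x,\phi_i)\in Z:\ \phi_i\in W^{1,2},\ \phi_i(0)=x\}.$$

Elements with polynomial histories are dense in $X$ in the $W^{1,2}$ norm. For $\mathbf x=(x,\phi_i)\in X$, define

$$\begin{gathered}
\mathcal A\mathbf x=\Big(A_0x+\sum_iA_i\phi_i(-\tau_i),\ \phi_i'\Big),\qquad \mathcal B_1w=(B_1w,0),\\
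\mathcal C_0\mathbf x=C_2x,\qquad \mathcal C_2\mathbf x=(C_2x,C_2\phi_i),\qquad
\mathcal C_3\mathbf x=C_{30}x+\sum_iC_{3i}\phi_i(-\tau_i),\\
\|\mathbf x\|_*=\|\mathbf x\|_Z+\sum_i|\phi_i(-\tau_i)|.
\end{gathered}$$

Write (1) as $u=\mathcal K\mathbf x$ and the injection in (3) as $(l_0,l_i)=\mathcal L\mathbf b$. Both $\mathcal K$ and $\mathcal C_3$ are bounded with respect to $\|\cdot\|_*$.

The estimation error is $\mathbf e=\hat{\mathbf x}-\mathbf x$, and the estimator is judged by $z_e=\mathcal C_3\mathbf e+D_3w\in\mathbb R^{p_1}$. At frequency $s$, the error solves

$$(s-\mathcal A)\mathbf e=\mathcal L\mathbf b-\mathcal B_1w,\qquad
\mathbf b=\mathcal C_2\mathbf e-(D_2w,\ e^{s\theta}D_2w).\tag{4}$$

Let $\mathbb L$ be the set of gains with $L_2=L_5=L_6=0$ for which $\mathcal A+\mathcal L\mathcal C_2$ is exponentially stable. These gains are bounded operators of finite rank. We call a gain *memoryless* if only $L_1$ and $L_4$ are present. This is the structure used in the later work [11].

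Throughout, we assume stabilizability and detectability:

$$\operatorname{rank}\begin{bmatrix}\Delta(s)&B_2\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}\Delta(s)\\C_2\end{bmatrix}=n,\qquad s\in\mathbb C_+.$$

**Lemma 1** ([12, Sec. 5.2], [13, Sec. IV.2]).

*(a) There exist a stabilizing feedback $\mathcal K$ and a memoryless gain $\mathcal L^\circ\in\mathbb L$.*

*(b) A bounded finite-rank perturbation of $\mathcal A$ is exponentially stable if and only if it has no eigenvalue in $\mathbb C_+$.*

In (a), the cited result gives bounded gains. These may be taken polynomial because exponential stability survives small bounded perturbations. Part (b) holds because the semigroup of $\mathcal A$ is eventually compact and compact perturbations preserve the essential growth bound.

If $\mathcal K$ is stabilizing and $\mathcal L\in\mathbb L$, then (2)–(3) is an exponentially stable cascade in $(\mathbf e,\mathbf x)$. We consider three $L_2$-gains:

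- $\gamma_1(\mathcal K)$, from $w$ to $z$ under (1);
- $\gamma_2(\mathcal L)$, from $w$ to $z_e$;
- $\gamma(\mathcal K,\mathcal L)$, from $w$ to $z$ under (3).

### B. Parameterization of controllers and estimators

Fix $\mathcal L^\circ$ from Lemma 1, regarded as a map $\mathbb R^q\to Z$, and set $\mathcal A^\circ=\mathcal A+\mathcal L^\circ\mathcal C_0$. Denote the error of this observer by $\mathbf e^\circ$ and its innovation by $\nu=\mathcal C_0\mathbf e^\circ-D_2w=T_\nu w$. Put

$$\Lambda_i(s,\theta)=\int_\theta^0e^{s(\theta-\sigma)}L^\circ_{4i}(\sigma)\,d\sigma,\qquad
\ell(s)=L_1^\circ+\sum_iA_i\Lambda_i(s,-\tau_i).$$

Integration by parts gives $|\Lambda_i|\le M/(1+|s|)$ on $\mathbb C_+$. Solving the transport equations gives

$$\begin{gathered}
(s-\mathcal A^\circ)^{-1}(x,0)=\big(\chi,\ (e^{s\theta}I+\Lambda_iC_2)\chi\big),\qquad \chi=(\Delta-\ell C_2)^{-1}x,\\
T_\nu=-D_2-C_2(\Delta-\ell C_2)^{-1}(B_1+\ell D_2).
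\end{gathered}$$

For a stabilizing $\mathcal K$, let $U$ be the transfer function from $\tilde u$ to $z$ under $u=\mathcal K\mathbf x+\tilde u$. The characteristic matrices of this loop and of the observer are invertible on $\mathbb C_+$ and equal $sI+O(1)$. Hence, on $\mathbb C_+$,

$$\|(s-\mathcal A^\circ)^{-1}(x,0)\|_*\le\frac{M|x|}{1+|s|},\qquad
|T_\nu+D_2|+|U-D_{12}|\le\frac M{1+|s|}.\tag{5}$$

Let $T^\circ$ and $T_e^\circ$ be the transfer functions from $w$ to $z$ and $z_e$ for $(\mathcal K,\mathcal L^\circ)$. Like $U$ and $T_\nu$, they are continuous on $\mathbb C_+$ and have limits at infinity.

To define the benchmarks, add a disturbance $f$ to the state equation of (2) and a disturbance $g$ to $y$. A proper real LTI controller is *admissible* if the map $(f,g)\mapsto(x,u)$ is in $H_\infty$. A proper real LTI estimator $(u,y)\mapsto\hat z$ is *admissible* if $\hat z-\mathcal C_3\mathbf x$ is independent of $u$ and its dependence on $(f,g)$ is in $H_\infty$. For such an estimator, $z_e=\hat z-\mathcal C_3\mathbf x+D_3w$. Neither system need be finite-dimensional. *Strictly proper* means vanishing as $|s|\to\infty$ in the right half-plane.

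Let $\gamma^*$ and $\gamma_2^*$ be the infimal gains over admissible controllers and estimators, respectively. Let $\gamma_1^*$ be the infimum of $\gamma_1(\mathcal K)$ over stabilizing $\mathcal K$.

The next two lemmas are standard forms of the Youla parameterization and of rational approximation; compare [9], [12]. The Appendix proves them in our setting.

**Lemma 2.** *Suppose $\mathcal K$ is stabilizing. Then every admissible controller and every admissible estimator satisfy, respectively,*

$$T_{zw}=T^\circ+UQT_\nu,\qquad T_{z_ew}=T_e^\circ+Q_eT_\nu\tag{6}$$

*for some real $Q,Q_e\in H_\infty$. If the controller is strictly proper, so is $Q$. Moreover, each $\mathcal L\in\mathbb L$ defines an admissible estimator and, together with $\mathcal K$, an admissible controller.*

**Lemma 3.** *Suppose $T_1,T_2,T_3,Q\in H_\infty$ are real, and the $T_i$ are continuous on $\mathbb C_+\cup\{\infty\}$. If one of $T_2,Q,T_3$ vanishes at infinity, then*

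$$\inf_{\tilde Q\in\mathcal R}\|T_1+T_2\tilde QT_3\|_\infty\le\|T_1+T_2QT_3\|_\infty.$$

## III. Main Results

We first show that finitely many high-order moments of a delay channel can be set aside at little cost. We then store a filter in those moments and apply the construction to control.

### A. Reserving memory in a delay channel

Put $\tau=\tau_1$ and $\psi(\theta)=2+\theta/\tau$, so that $1\le\psi\le2$ on $[-\tau,0]$. Choose real vectors $a,c$ with $c^TC_2a=1$. For a scalar function $f$ on $[-\tau,0]$, define

$$\iota f=(0,af,0,\dots,0)\in Z,\qquad [f]^2=|f(-\tau)|^2+\tau^{-1}\|f\|_{L_2}^2.$$

Given integers $N,d\ge1$, choose a column $v$ of $N$ real polynomials of degree at most $d+N+3$ such that

$$v(0)=v(-\tau)=0,\qquad \int\theta^kv=0\quad(0\le k\le d+1),\qquad \int\psi vv^T=I_N.\tag{7}$$

The linear conditions impose $d+4$ constraints on a space of dimension $d+N+4$, so Gram–Schmidt provides such a $v$. Set $Wf=\int\psi vf$. Then $Wv^T=I_N$, and $W$ annihilates polynomials of degree at most $d$.

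The next lemma compares a transport equation with its Galerkin restriction to $\ker W$. The proof uses the usual combination of an energy estimate and a consistent approximation.

**Lemma 4.** *Fix a polynomial row vector $\lambda$ and let $d\ge2\deg\lambda+2$, with $\deg 0=0$. Suppose $s\in\mathbb C_+$, $\rho\in\mathbb C^q$, $\mu\in\mathbb C^N$ and $\beta,\bar\beta\in W^{1,2}[-\tau,0]$ satisfy*

$$\begin{aligned}
s\beta-\beta'&=\lambda\rho-v^T\mu,&\beta(0)&=c^T\rho,\qquad W\beta=0,\\
s\bar\beta-\bar\beta'&=\lambda\rho,&\bar\beta(0)&=c^T\rho.
\end{aligned}\tag{8}$$

*Then $\delta=\beta-\bar\beta$ satisfies*

$$[\delta]\le M\min\{1,|s|/d\}|\rho|,\qquad \Big|\int\kappa\delta\Big|\le\frac{M_\kappa}d|\rho|\tag{9}$$

*for each polynomial $\kappa$ of degree at most $d+1$. The constant $M_\kappa$ is independent of $d$, $s$ and $\rho$.*

*Proof.* Complex conjugation is denoted by a star. Suppose $sf-f'=g-v^T\tilde\mu$, where either $Wf=0$ or $\tilde\mu=0$. Multiply by $2\psi f^*$, integrate and take real parts. The term in $\tilde\mu$ vanishes, so

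$$2\operatorname{Re}s\int\psi|f|^2-2|f(0)|^2+[f]^2\le4\|f\|\|g\|\le\frac{\|f\|^2}{2\tau}+8\tau\|g\|^2.$$

It follows that

$$[f]^2\le4|f(0)|^2+16\tau\|g\|^2.\tag{10}$$

Applying (10) to $\beta$ and $\bar\beta$ gives $[\delta]\le M|\rho|$.

Now let $k=d-\deg\lambda-1\ge d/2$ and $(\mathcal If)(\theta)=\int_0^\theta f$. Define

$$\pi_0=c^T\rho-(\mathcal I\lambda)\rho,\qquad \pi=\sum_{j=0}^ks^j\mathcal I^j\pi_0.$$

The polynomial $\pi$ has degree at most $d$, so $W\pi=0$. It also satisfies

$$\pi(0)=c^T\rho,\qquad s\pi-\pi'=\lambda\rho+s^{k+1}\mathcal I^k\pi_0.$$

Applying (10) to $\beta-\pi$ and $\bar\beta-\pi$ yields

$$[\delta]\le M|s|\frac{(\tau|s|)^k}{k!}|\rho|.$$

If $|s|\le k/(6\tau)$, the fraction is at most $2^{-k}\le2/d$, because $k!\ge(k/3)^k$. Otherwise $|s|/d\ge1/(12\tau)$, and the bound $[\delta]\le M|\rho|$ suffices. This proves the first inequality in (9).

Finally, $s\delta-\delta'=-v^T\mu$, $\delta(0)=0$ and $\int\kappa v=0$. Therefore

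$$s\int\kappa\delta=-\kappa(-\tau)\delta(-\tau)-\int\kappa'\delta.$$

For $s\neq0$, the second inequality follows from the first. For $s=0$, the first gives $\delta=0$. ∎

### B. Estimator design

Let $F\in\mathbb R^{N\times N}$ be Hurwitz, let $G\in\mathbb R^{N\times q}$, and let $\mathcal J:\mathbb R^N\to X$ be linear with polynomial histories. We wish to imitate the dynamic estimator with error

$$\mathbf e^\sharp=\mathbf e^\circ+\mathcal J(sI-F)^{-1}G\nu.$$

Let $J_1(\theta)$ be the first history component of $\mathcal J$, and set

$$\mathcal J_d=\mathcal J+d^{-1}\iota v^T,\qquad j_d=c^TC_2J_1+d^{-1}v^T.$$

Since $v(0)=0$, the operator $\mathcal J_d$ maps into $X$. From the output error $\mathbf b$, compute

$$\xi=d\,W(c^Tb_1),\quad \rho=b_0-\mathcal C_0\mathcal J\xi,\quad
\beta=c^Tb_1-j_d\xi,\quad \mu=-\int(\psi v)'\beta,\tag{11}$$

and define

$$\mathcal L_d\mathbf b=\mathcal L^\circ\rho+\mathcal J_d(F\xi+G\rho)-\mathcal A\mathcal J_d\xi-\iota v^T\mu.\tag{12}$$

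This is a static gain. It reads $b_0$ and polynomial moments of $b_1$, and its values have polynomial histories. It therefore has the form in (3) with $L_2=L_5=L_6=0$. Once $d$ exceeds the degrees of $\mathcal J$ and $\mathcal L^\circ$, its degree in each variable is at most $d+N+4$.

**Theorem 5.** *Suppose $F,G,\mathcal J$ are as above. Then $\mathcal L_d\in\mathbb L$ for all sufficiently large $d$. For $s\in\mathbb C_+$, its error has the form $\mathbf e=\mathbf e^\sharp+\iota\delta+\mathbf g$, where*

$$\|\mathbf g\|_*\le\frac Md|\nu|,\qquad [\delta]\le M\min\{1,|s|/d\}|\nu|,\qquad
\Big|\int\kappa\delta\Big|\le\frac{M_\kappa}d|\nu|\tag{13}$$

*for each polynomial $\kappa$ of degree at most $d+1$. In particular, if $D_2=0$, then*

$$\|\mathbf e-\mathbf e^\sharp\|_*\le\frac Md|w|\qquad\text{for all }s\in\mathbb C_+.\tag{14}$$

*Proof.* Put $\lambda=c^TC_2L^\circ_{41}$. For large $d$ we have $W\lambda=0$ and $Wj_d=I_N/d$. Let $\mathbf e\in X$ be any solution of (4) with $\mathcal L=\mathcal L_d$ and $s\in\mathbb C_+$. With the quantities in (11), set

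$$\mathbf r=\mathbf e-\mathcal J_d\xi,\qquad \zeta=(F-sI)\xi+G\rho.$$

Substitution of (12) gives

$$(s-\mathcal A)\mathbf r=\mathcal L^\circ\rho-\iota v^T\mu-\mathcal B_1w+\mathcal J_d\zeta,\qquad
\rho=\mathcal C_0\mathbf r-D_2w.\tag{15}$$

We first show that $\xi$ obeys the filter equation exactly. If $r_1$ is the first history component of $\mathbf r$, then $\beta=c^TC_2r_1-e^{s\theta}c^TD_2w$. Multiplying that component of (15) by $c^TC_2$ gives

$$s\beta-\beta'=\lambda\rho-v^T\mu+j_d\zeta,\qquad\beta(0)=c^T\rho.$$

By (11), $W\beta=0$. Since $v$ vanishes at both endpoints, $W\beta'=\mu$. Applying $W$ to the differential equation gives $-\mu=-\mu+\zeta/d$. Hence $\zeta=0$, that is,

$$\xi=(sI-F)^{-1}G\rho.$$

In particular, $\beta$ satisfies (8). Let $\delta$ be as in Lemma 4.

Next we compare $\rho$ with $\nu$. Since $\delta(0)=0$, we have $\iota\delta\in X$, $\mathcal C_0\iota\delta=0$ and

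$$(s-\mathcal A)\iota\delta=-(A_1a\,\delta(-\tau),0)-\iota v^T\mu.$$

Subtract this from (15) and use $(s-\mathcal A^\circ)\mathbf e^\circ=-(\mathcal B_1+\mathcal L^\circ D_2)w$. We obtain

$$\mathbf h:=\mathbf r-\iota\delta-\mathbf e^\circ=(s-\mathcal A^\circ)^{-1}(A_1a\,\delta(-\tau),0).$$

By (5) and (9), $\|\mathbf h\|_*\le M|\rho|/d$. Since $\rho-\nu=\mathcal C_0\mathbf h$, for all large $d$ and uniformly in $s$,

$$|\rho|\le2|\nu|,\qquad|\rho-\nu|\le M|\nu|/d.$$

Collecting terms, $\mathbf e=\mathbf e^\sharp+\iota\delta+\mathbf g$ with

$$\mathbf g=\mathbf h+\mathcal J(sI-F)^{-1}G(\rho-\nu)+d^{-1}\iota v^T\xi.$$

By (7), $\|\iota v^T\xi\|_*\le|a||\xi|$. Together with (9), these estimates prove (13).

So far, stability has not been assumed. If $w=0$, then $\nu=0$ and $\mathbf e^\sharp=0$, so (13) forces $\mathbf e=0$. Thus $\mathcal A+\mathcal L_d\mathcal C_2$ has no eigenvalue in $\mathbb C_+$, and Lemma 1(b) gives $\mathcal L_d\in\mathbb L$.

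Finally, if $D_2=0$, then $|\nu|\le M|w|/(1+|s|)$ by (5). Hence (13) implies (14). ∎

### C. Theorem 5 applied to estimator-based control

We now fix the feedback and vary only the observer. For a single input, the surjectivity assumption below just says that $\mathcal K\ne0$.

**Theorem 6.** *Suppose $\mathcal K:X\to\mathbb R^m$ is stabilizing and surjective.*

*(a) Suppose $D_2=0$ or $D_{12}K_{11}=0$. Then for each $Q\in\mathcal R$ with a stable realization of order $N$, and all large $d$, there is $\mathcal L_d\in\mathbb L$ of degree at most $d+N+4$ whose closed loop satisfies*

$$\|T_{zw}-(T^\circ+UQT_\nu)\|_\infty\le M/d.$$

*Consequently, $\inf_{\mathcal L\in\mathbb L}\gamma(\mathcal K,\mathcal L)$ is at most the gain of any strictly proper admissible controller.*

*(b) If $D_2=0$ or $D_{12}=0$, then*

$$\inf_{\mathcal L\in\mathbb L}\gamma(\mathcal K,\mathcal L)=\gamma^*.$$

*Proof.* Write $Q=H(sI-F)^{-1}G$ with $F$ Hurwitz. The image under $\mathcal K$ of the polynomial elements of $X$ is a dense subspace of $\mathbb R^m$, hence all of $\mathbb R^m$. We can therefore choose a polynomial $\mathcal J$ with $\mathcal K\mathcal J=H$. Define $\mathcal L_d$ by (12).

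Since $u=\mathcal K\mathbf x+\mathcal K\mathbf e$, we have $z=T^\circ w+U\mathcal K(\mathbf e-\mathbf e^\circ)$. Theorem 5 gives

$$z-(T^\circ+UQT_\nu)w=UK_{11}a\,\delta(-\tau)+U\int K_{21}a\,\delta+U\mathcal K\mathbf g.$$

By (13), the last two terms are bounded by $M|w|/d$. The first is bounded by

$$\frac{M|s|}d\,|UK_{11}|\,|T_\nu|\,|w|.$$

Both $UK_{11}$ and $T_\nu$ are bounded. Under the hypothesis of (a), one of them is $O(1/(1+|s|))$ by (5). This proves the estimate. The comparison with strictly proper controllers follows from Lemmas 2 and 3.

In case (b), either $T_\nu$ or $U$ vanishes at infinity. Lemma 3 then applies to every $Q$ in Lemma 2, so the infimum is at most $\gamma^*$. It is at least $\gamma^*$ because our controllers are admissible. ∎

### D. Simultaneous performance

The observer in Theorem 6 need not be a good estimator. We now use the stored filter to assign the estimation error as well.

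**Theorem 7.** *Suppose $D_2=0$.*

*(a) Suppose $\mathcal K$ is stabilizing and $(\mathcal K,\mathcal C_3):X\to\mathbb R^{m+p_1}$ is surjective. Then the closure of*

$$\{(\gamma_2(\mathcal L),\gamma(\mathcal K,\mathcal L)):\mathcal L\in\mathbb L\}$$

*contains $(\gamma_2^*,\gamma^*)$. If neither of the open-loop transfer functions $w\mapsto y$ and $u\mapsto z$ is identically zero, this closure equals*

$$[\gamma_2^*,\infty)\times[\gamma^*,\infty).$$

*(b) Suppose $[\,C_{30}\ C_{31}\ \cdots\ C_{3K}\,]$ has full row rank. Then for every $\epsilon>0$ there exist a feedback $\mathcal K$ as in (a) and a gain $\mathcal L\in\mathbb L$ such that*

$$\gamma_1(\mathcal K)<\gamma_1^*+\epsilon,\qquad
\gamma_2(\mathcal L)<\gamma_2^*+\epsilon,\qquad
\gamma(\mathcal K,\mathcal L)<\gamma^*+\epsilon.$$

*Proof.* (a) Take any $Q,Q_e\in\mathcal R$ and a joint realization

$$\begin{bmatrix}Q\\Q_e\end{bmatrix}=\begin{bmatrix}H\\H_e\end{bmatrix}(sI-F)^{-1}G$$

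with $F$ Hurwitz. As in Theorem 6, surjectivity gives a polynomial $\mathcal J$ with $\mathcal K\mathcal J=H$ and $\mathcal C_3\mathcal J=H_e$. By (14), the gains $\mathcal L_d$ approximate both transfer functions in (6) with error $O(1/d)$.

The parameters $Q$ and $Q_e$ were chosen independently. Since $T_\nu$ vanishes at infinity, Lemmas 2 and 3 show that the closure contains $(\gamma_2^*,\gamma^*)$. By admissibility, it lies in the stated quadrant.

For large $\operatorname{Re}s$,

$$T_\nu=-(I-C_2\Delta^{-1}\ell)^{-1}C_2\Delta^{-1}B_1.$$

Likewise, $U$ is the open-loop map $u\mapsto z$ times an invertible matrix. Under the additional hypothesis, therefore, $T_\nu\not\equiv0$ and $U\not\equiv0$. Choose real vectors $a_1,a_2$ with $Ua_1\not\equiv0$ and $a_2^TT_\nu\not\equiv0$. Then $Q=a_1a_2^T/(s+1)$ has $UQT_\nu\not\equiv0$.

Thus $Q\mapsto\|T^\circ+UQT_\nu\|_\infty$ is continuous and unbounded on the linear space $\mathcal R$. It therefore takes every value above $\gamma^*$. The same argument shows that $\|T_e^\circ+Q_eT_\nu\|_\infty$ takes every value above $\gamma_2^*$. This proves (a).

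(b) Choose a stabilizing $\mathcal K^0$ with $\gamma_1(\mathcal K^0)<\gamma_1^*+\epsilon$. Take $v$ and $W$ from Section III-A with $N=m$ and $d=1$, and put

$$\mathcal K^\eta\mathbf x=\mathcal K^0\mathbf x+\eta\,W(c^TC_2\phi_1).$$

This feedback has the form (1). It changes the closed-loop characteristic matrix by $O(\eta)$ uniformly on $\mathbb C_+$, where that matrix has a bounded inverse. For small $\eta$, it is therefore stabilizing and satisfies $\gamma_1(\mathcal K^\eta)<\gamma_1^*+\epsilon$.

Moreover,

$$\mathcal C_3\iota v^T=0,\qquad\mathcal K^\eta\iota v^T=\mathcal K^0\iota v^T+\eta I_m.$$

The last matrix is invertible for all small $\eta>0$, so the range of $(\mathcal K^\eta,\mathcal C_3)$ contains $\mathbb R^m\times\{0\}$. The rank assumption makes $\mathcal C_3$ surjective. Hence $(\mathcal K^\eta,\mathcal C_3)$ is surjective, and (a) applies. ∎

Under the rank and nondegeneracy hypotheses of Theorem 7, the same nearly optimal feedback can also be paired with nearly optimal estimators that make the closed-loop gain arbitrarily large. Upper bounds on $\gamma_1$ and $\gamma_2$ that exceed their optima therefore imply no closed-loop bound, even for a fixed plant. Some coupling quantity, such as $r$ in [1], is unavoidable.

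## IV. Examples

The two examples below are analytical. They show that Theorem 6 needs the history of the output error, and that Theorem 7(a) can fail with sensor noise.

### A. Example 1: Memoryless injection can lose an arbitrary factor

For $0<\epsilon\le1$, consider the stable plant

$$\begin{gathered}
\dot x_1=-x_1+x_2,\qquad\dot x_2=-x_2+w,\qquad\dot x_3=-\epsilon x_3(t-1)+x_1+u,\\
y=x_2-2x_1,\qquad z=x_3.
\end{gathered}$$

Fix $\mathcal K\mathbf x=-x_1$. This feedback is optimal, since $\gamma_1(\mathcal K)=0$.

Let $\chi(s)=s+\epsilon e^{-s}$. The admissible controllers are $u=Ry$ with $R\in H_\infty$, and they give

$$T_{zw}=\frac{1+(s-1)R}{(s+1)^2\chi(s)},\qquad T_{zw}(1)=\frac1{4\chi(1)}.$$

For each $\eta>0$, the choice

$$T_{zw}=\frac1{4\chi(1)}\Big(\frac{1+\eta}{1+\eta s}\Big)^3$$

corresponds to some $R\in H_\infty$. Hence $\gamma^*=1/(4\chi(1))<1/4$. By Theorem 6, gains in $\mathbb L$ approach this value with the given $\mathcal K$.

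Now take any memoryless gain in $\mathbb L$, with $L_1=(k_1,k_2,k_3)^T$. The first two error components satisfy an ODE, which gives

$$\hat x_1-x_1=-\frac{1+k_1}{P(s)}w,\qquad P(s)=(s+1+2k_1)(s+1-k_2)+2k_2(1+k_1).$$

We have $P(1)=4(1+k_1)$. Stability makes the monic quadratic $P$ Hurwitz, so $P(1)>P(0)>0$. Since $z=-(\hat x_1-x_1)/\chi$,

$$\gamma(\mathcal K,\mathcal L)\ge|T_{zw}(0)|=\frac{P(1)}{4\epsilon P(0)}>\frac1{4\epsilon}>\frac{\gamma^*}\epsilon.$$

### B. Example 2: Sensor noise can force a trade-off

Take one delay channel with $\tau_1=1$, and let

$$\dot x_1=-x_1,\quad\dot x_2=-x_2+w,\quad\dot x_3=-x_3+x_2,\quad y=x_1+w,\quad z=u-x_3.$$

Fix $\mathcal K\mathbf x=x_1(t)$, $\mathcal C_3\mathbf x=x_1(t-1)$ and $D_3=0$. The pair $(\mathcal K,\mathcal C_3)$ is surjective.

The gain $\mathcal L=0$ has $\gamma_2=0$. The strictly proper controller $u=y/(s+1)^2$ gives $z=0$, so Theorem 6(a) gives $\inf_{\mathcal L}\gamma(\mathcal K,\mathcal L)=0$. Nevertheless, the two gains cannot be small together.

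**Proposition 8.** *For this plant and feedback, there is $\epsilon_0>0$ such that $\max\{\gamma_2(\mathcal L),\gamma(\mathcal K,\mathcal L)\}\ge\epsilon_0$ for all polynomial gains in (3), including those that use $L_2$, $L_5$ and $L_6$.*

*Proof.* The realization $(x_2,x_3)$ of $1/(s+1)^2$ is controllable and observable. There are therefore a two-dimensional space $S\subset L_2[-2,-1]$ and a constant $\sigma_0>0$ such that

$$\|x_3\|_{L_2(0,\infty)}\ge\sigma_0\|w\|,\qquad w\in S.$$

Start the system from rest at time $-2$. Apply $w=w_1+w_2\in L_2[-1,0]\oplus S$, extended by zero. Then $x_1=0$, $y=w$, and $(\hat x_1,b_1)$ obeys a closed system of equations driven by $w$. In particular,

$$\partial_tb_1=\partial_\theta b_1+\alpha(\theta)b_1+g(t,\theta),\qquad b_1(t,0)=\hat x_1(t)-w(t),$$

where $\alpha$ is the first entry of $L_{61}$. The function $g$ collects the terms in $L_4$, $L_5$ and $L_7$. It is a finite sum $\sum_kg_k(\theta)f_k(t)$ with polynomial $g_k$.

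Integration along characteristics turns this system into linear Volterra equations. Thus the maps $w\mapsto f_k\in L_2[-2,0]$ and $w\mapsto\hat x_1\in W^{1,2}[-2,0]$ are bounded. With $E(\theta)=\exp\int_\theta^0\alpha$, it also gives

$$b_1(0,\theta)=E(\theta)\Big(-w_1(\theta)+\hat x_1(\theta)+\int_\theta^0\frac{g(\theta-\sigma,\sigma)}{E(\sigma)}\,d\sigma\Big).$$

The second term depends compactly on $w$ by the Sobolev embedding. The third does too, because it is a Hilbert–Schmidt operator applied to the $f_k$. Consequently,

$$\Phi:w\mapsto(\hat x_1(0),b_1(0,\cdot))\in\mathbb R\times L_2[-1,0]$$

is a compact perturbation of $w\mapsto(0,-Ew_1)$. The latter map has a two-dimensional kernel and a one-dimensional cokernel. Hence $\Phi$ has Fredholm index one, and $\Phi w=0$ for some $w$ of norm one.

For this input, $\hat x_1$ and $b_1$ vanish for $t>0$. Therefore $z_e(t)=w(t-1)$ and $z(t)=-x_3(t)$ for $t>0$. If both gains are at most $\epsilon$, then

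$$\|w_1\|\le\epsilon,\qquad\|x_3\|_{L_2(0,\infty)}\le\epsilon.$$

Since $\|1/(s+1)^2\|_\infty=1$, it follows that $\sigma_0\|w_2\|\le2\epsilon$. Thus $1\le\epsilon^2(1+4/\sigma_0^2)$. The constant $\sigma_0$ does not depend on the gains, so we may take $\epsilon_0=(1+4/\sigma_0^2)^{-1/2}$. ∎

## V. Conclusion

An observer that reads and corrects its own history can hold any stable, strictly proper, finite-dimensional Youla parameter without additional states. Without sensor noise, and under the stated rank conditions, the architecture of [1] therefore approaches the optimal state-feedback, estimation and output-feedback gains together. With sensor noise and $D_{12}=0$, any surjective stabilizing feedback still approaches the output-feedback optimum. Example 2 shows that sensor noise can prevent joint optimality for a fixed feedback.

These results concern infima, which need not be attained. The constant in the $O(1/d)$ estimate depends on the stored filter, and the observer gains may grow with $d$. We do not claim that the LMIs of [1] return these gains. They are obtained from (12) after choosing the parameters in (6), on which both transfer functions depend affinely.

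## Appendix

*Proof of Lemma 2.* Run the observer with gain $\mathcal L^\circ$ alongside the given controller. Its Laplace-transformed signals satisfy

$$\Delta\hat x^\circ=B_2u+\ell\nu,\qquad y=C_2\hat x^\circ-\nu,\qquad
\hat\phi_i^\circ=e^{s\theta}\hat x^\circ+\Lambda_i\nu.$$

Thus $(\hat x^\circ,u,y)$ solves the plant equations with $w=0$ and $(f,g)=(\ell\nu,-\nu)$. By admissibility, $\hat x^\circ$ and $u$ are $H_\infty$ multiples of $\nu$. So is $\mathcal K\hat{\mathbf x}^\circ$. Hence $u=\mathcal K\hat{\mathbf x}^\circ+Q\nu$ with $Q\in H_\infty$, which gives the first identity in (6).

If the controller is strictly proper, the multiplier of $u$ vanishes at infinity, because that of $y$ is bounded. The displayed equations then show the same for $\hat x^\circ$ and $\hat\phi_i^\circ$, and hence for $Q$.

For an admissible estimator, the same substitution shows that $\hat z-\mathcal C_3(\hat x^\circ,e^{s\theta}\hat x^\circ)$ is an $H_\infty$ multiple of $\nu$. Hence $\hat z=\mathcal C_3\hat{\mathbf x}^\circ+Q_e\nu$ with $Q_e\in H_\infty$, which gives the second identity.

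Finally, let $\mathcal L\in\mathbb L$ and use (4) with $w=(f,g)$, $B_1=[\,I\ 0\,]$ and $D_2=[\,0\ I\,]$. Exponential stability bounds $\mathbf e$, and hence $\mathcal L\mathbf b$, in $Z$ uniformly on $\mathbb C_+$. The endpoint values of the error histories are also bounded, since

$$\phi_i(-\tau_i)=e^{-s\tau_i}\phi_i(0)+\int e^{-s(\tau_i+\sigma)}l_i(\sigma)\,d\sigma.$$

Thus $\mathcal C_3\mathbf e$ and $\mathcal K\mathbf e$ have transfer functions in $H_\infty$. Since $\mathcal K$ is stabilizing, so do $x$ and $u$. ∎

*Proof of Lemma 3.* Put $T=T_1+T_2QT_3$ and $Q_\eta(s)=Q(s+\eta)/(1+\eta s)$ for $0<\eta<1$. By uniform continuity of the $T_i$,

$$T(s+\eta)-(T_1+T_2Q_\eta T_3)(s)=\frac{\eta s}{1+\eta s}\,T_2(s)Q(s+\eta)T_3(s)+o(1)$$

uniformly on $\mathbb C_+$ as $\eta\to0$. The scalar factor has modulus at most $\min\{1,\eta|s|\}$. The matrix factor is bounded and vanishes at infinity, uniformly in $\eta$. Hence the difference tends uniformly to zero, and

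$$\limsup_{\eta\to0}\|T_1+T_2Q_\eta T_3\|_\infty\le\|T\|_\infty.$$

The map $s\mapsto1/(1+s)$ sends $\mathbb C_+\cup\{\infty\}$ onto a closed disc. In this variable, $Q_\eta$ belongs to the disc algebra and vanishes at $0$. It is therefore a uniform limit of real polynomials in $1/(1+s)$ without constant term. These lie in $\mathcal R$. ∎
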